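# De-biasing Without Convexity: A Central Limit Theorem for Best Subset Selection and Its Direction Under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high-dimensional regression with Gaussian covariates, we study inference from a global minimizer of penalized least squares. The penalty is an arbitrary nonnegative deterministic function, and the regression error is assumed to have an independent Gaussian component. We first show that the residual score identifies the direction of the estimation error, with a finite-sample tail bound valid in any dimension. When the estimation error is small relative to the Gaussian component, a central limit theorem follows, after a correction that uses the covariance of the covariates and one scalar.

For best subset selection with $k$ variables, at least as many as are active, the theorem holds for every linear functional whenever $k\log(ep/k)=o(n)$. It needs no sample splitting, minimum signal strength or eigenvalue bound. The scalar becomes observable when slowly vanishing Gaussian noise is added to the response. The original errors then need not be Gaussian, and the theorem for the linearly normalized direction holds under an unknown link. With Gaussian errors and no added noise, the scalar can be replaced by $n$ when $k\log(ep/k)=o(n^{2/3})$, and this order is sharp.

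**Keywords:** Best subset selection, direction identification, de-biasing, nonconvex penalty, degrees of freedom, central limit theorem.

**JEL Codes:** C12, C13, C55

## 1 Introduction

This paper concerns the sampling distribution of two equivalent estimators. The first is the *best subset* estimator

$$\hat\beta\in\operatorname*{argmin}_{\|b\|_0\le k}\|Y-Xb\|^2, \tag{1.1}$$

where $Y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$ and $\|b\|_0$ counts nonzero entries. The second is the sparse generalized eigenvector

$$\hat\phi\in\operatorname*{argmax}_{\|\phi\|_0\le k}\frac{\phi^\top X^\top YY^\top X\phi}{\phi^\top X^\top X\phi}. \tag{1.2}$$

Sauvenier and Van Bellegem [2023] call (1.2) *directional best subset selection* and show that it gives the direction of (1.1).

Those authors also seek a central limit theorem (CLT) for arbitrary linear functionals of the estimated direction. Their Theorem 3, stated for an iterative approximation of (1.2), does not yield confidence intervals. Its centering contains an unobservable term of undetermined order. Moreover, its hypothesis $\inf_{\|v\|=1,\|v\|_0=k}|v^\top\Sigma_{XY}|>0$ cannot hold for $k\ge2$, since every coordinate plane contains a unit vector orthogonal to the cross moment $\Sigma_{XY}$.

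The usual route to a CLT in high dimensions is *de-biasing*. If $s$ coefficients are nonzero, the classical argument needs $s\log p=o(\sqrt n)$ [Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014]. More is known for Gaussian covariates with known covariance. Javanmard and Montanari [2018] treat coordinates of the lasso when $s\log^2p=o(n)$. Bellec and Zhang [2022] treat all linear functionals when $s\log(p/s)=o(n)$, and show that a degrees-of-freedom adjustment is needed beyond roughly $s=n^{2/3}$. Bellec and Zhang [2023] and Celentano, Montanari and Wei [2023] cover convex estimators when $p$ is proportional to $n$, and Bellec and Tan [2024] cover iterates of Lipschitz algorithms.

These extensions rely on convexity or on Lipschitz dependence on the data. The estimator (1.1) has neither property. It jumps when the selected subset changes, and Stein's formula acquires boundary terms [Tibshirani, 2015; Mikkelsen and Hansen, 2018]. We know of no CLT for it beyond the classical range without a minimum signal condition.

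We show that de-biasing needs neither property. The idea is to apply the separation between direction and magnitude to the *estimation error*. Let $\Sigma$ be the covariance of the Gaussian covariates and $r$ the residual vector. Then

$$\Sigma^{-1}X^\top r\approx N(\beta-\hat\beta)$$

along any fixed functional, for an explicit scalar $N$. Theorem 1 makes this precise for every penalty and every $(n,p)$, provided that the regression error has an independent Gaussian component. Theorem 3 gives a CLT as soon as the estimation error is small relative to that component. Theorems 4 and 5 apply it to (1.1) and (1.2). The proofs use the fact that the optimal *value*, unlike the criterion, can be made convex in the relevant Gaussian variables.

| Result | Penalty | Range | Functionals | Conclusion |
|---|---|---|---|---|
| Javanmard and Montanari [2018] | lasso | $s\log^2p=o(n)$ | coordinates | CLT |
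| Bellec and Zhang [2022] | lasso | $s\log(p/s)=o(n)$ | all | CLT |
| Bellec and Zhang [2023] | convex | $p=O(n)$ | most | CLT |
| Theorem 1 | any | any $n,p$ | all | tail bound |
| Theorem 3 | any | consistent estimator | all | CLT |
| Theorems 4 and 5 | $\ell_0$ constraint | $k\log(ep/k)=o(n)$ | all | CLT |

*Table 1: De-biasing in the Gaussian linear model with Gaussian covariates and known $\Sigma$.*

When $\Sigma$ is known, valid inference is also available from cross-fitting [Chernozhukov et al., 2018] or from conditional randomization [Candès et al., 2018]. Those methods refit the model and do not describe the error of the full-sample estimator. Here one fit serves all functionals.

Section 2 gives the model. Section 3 identifies the estimation error. Section 4 contains the algorithm, the rates and the central limit theorems. Section 5 gives two examples that delimit the results, and Section 6 concludes. All proofs are in the Appendix.

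## 2 Structural Model

The rows $x_1,\dots,x_n$ of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The columns are $X_1,\dots,X_p$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^\top\Sigma v$. The constant $\sigma>0$ is fixed. Other quantities may depend on $n$ unless stated otherwise.

The estimator is computed from a *working response*

$$\check Y=X\beta+U,\qquad U=V+\tau\omega,\qquad \omega\sim\mathcal N(0,I_n),\quad\tau>0. \tag{2.1}$$

It is any measurable function of $(X,\check Y)$ that almost surely satisfies

$$\hat\beta\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|\check Y-Xb\|^2+g(b). \tag{2.2}$$

The penalty $g:\mathbb R^p\to[0,\infty]$ is deterministic and not identically infinite. Nothing else is assumed about it. Examples are $\ell_0$ constraints and penalties, SCAD, MCP, rank constraints, the lasso and SLOPE.

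**Definition 1.** *Let $w\in\mathbb R^p$ be deterministic with $w^\top\Sigma^{-1}w=1$. Put $z=X\Sigma^{-1}w$ and $\tilde X=X-zw^\top$. We call $w$ admissible if $\omega$, $z$ and $(\tilde X,V)$ are mutually independent.*

The vector $z$ is always $\mathcal N(0,I_n)$ and independent of $\tilde X$. We use three instances of (2.1).

**(G) Gaussian errors.** Here $\check Y=Y=X\beta+\sigma\omega$, with $\omega$ independent of $X$. Thus $V=0$ and $\tau=\sigma$. Every normalized $w$ is admissible.

**(L) Linear model with a probe.** Here $Y=X\beta+V$, where $V$ is independent of $X$. Its entries are iid from a fixed law with mean zero and variance $\sigma^2$. The statistician draws an independent *probe* $\omega$ and sets $\check Y=Y+\tau\omega$. Every normalized $w$ is admissible.

**(I) Index model with a probe.** Here $Y_i=F(x_i^\top\beta,\xi_i)$, where the $\xi_i$ are iid and independent of $X$. The unknown function $F$, the law of $\xi_1$ and $\|\beta\|_\Sigma>0$ are fixed, and $\mathbb EY_1^4<\infty$. We scale $\beta$ so that $\beta=\Sigma^{-1}\mathbb E(x_1Y_1)$. This is possible whenever $Y_1$ is correlated with the index [Brillinger, 1982]. Put $V=Y-X\beta$, assume $\sigma^2=\mathbb EV_1^2>0$, and add a probe as in (L). Every normalized $w$ with $w^\top\beta=0$ is admissible, because then $X\beta=\tilde X\beta$.

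Throughout, we write

$$h=\hat\beta-\beta,\qquad r=\check Y-X\hat\beta,\qquad N=\frac{\omega^\top r}{\tau},\qquad \bar\beta=\hat\beta+\frac{\Sigma^{-1}X^\top r}{N}, \tag{2.3}$$

with $\bar\beta=\hat\beta$ if $N=0$. The scalar $N$ is observable in (L) and (I), but not in (G). In (G), $\mathbb E(n-N)=\mathbb E(U^\top Xh)/\sigma^2$ is the usual covariance definition of the degrees of freedom, when this mean exists.

## 3 Identification of the Estimation Error

For an admissible $w$, define

$$a=w^\top h,\qquad T=z^\top r+Na,\qquad S=\|r\|\sqrt{1+a^2/\tau^2}.$$

Thus $T=N\,w^\top(\bar\beta-\beta)$ when $N\ne0$. If $\hat\beta$ were deterministic, $z+a\omega/\tau$ would be independent of $r$, and $T/S$ would be exactly standard normal. The first theorem shows what remains of this after minimizing an arbitrary criterion of the form (2.2).

**Theorem 1.** *Assume (2.1) and (2.2), and let $w$ be admissible. For all $n,p$, all $a_0\in\mathbb R$ and all $A,R,x>0$,*

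$$\mathbb P\big(|T|\ge xR,\ S\le R,\ |a-a_0|\le A,\ N\ge0\big)\le2\exp\Big\{-\frac{x^2}{2}\Big(1-\frac{2A^2}{\tau^2}-\frac{8(n+9x^2)A^2}{R^2}\Big)\Big\}.$$

The bound does not involve $p$, $\beta$, $\Sigma$ or $g$. The exponent approaches the Gaussian one as the interval for $a$ shrinks, and longer intervals are handled by a union bound.

To interpret the result, regard $\omega$ as an extra covariate whose true coefficient is $\tau$ and whose fitted coefficient is zero. The component of the score $(z^\top r,\omega^\top r)$ orthogonal to the error $(-a,\tau)$ equals $\|r\|T/S$. Hence the score points along the error, up to noise of order $\|r\|$. The error on the extra covariate is known, and it fixes the magnitude $N$.

**Corollary 1.** *In Theorem 1, let $\tau$ be fixed and suppose that $\mathbb P(N\ge cn)\to1$ for some $c>0$.*

*(i) If $a=O_p(1)$ and $\|r\|=O_p(\sqrt n)$, then $w^\top(\bar\beta-\beta)=O_p(n^{-1/2})$.*

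*(ii) If $a$ and $\|r\|/\sqrt n$ converge in probability to constants, then $\limsup\mathbb P(|T|\ge xS)\le2e^{-x^2/2}$ for all $x>0$.*

The corollary does not require $\hat\beta$ to be consistent. With a probe and known $\Sigma$, the only unknown in $T$ and $S$ is $w^\top\beta$, so (ii) can be inverted into a confidence set.

The second theorem compares $T$ with a statistic that does not depend on the estimator.

**Theorem 2.** *Assume (2.1) and (2.2), and let $w$ be admissible. For $0<A\le\tau$, put*

$$W=\|Xh\|+A\big(\|\omega\|+2\|z\|+\|r\|/\tau\big).$$

*Then, for all $R,x>0$,*

$$\mathbb P\Big(\big|T-z^\top U+A^2\omega^\top z/\tau\big|\ge xR,\ W\le R,\ |a|\le A\Big)\le2e^{-x^2/2}.$$

Both theorems follow from one inequality, which may be of independent interest.

**Proposition 1.** *Let $\Psi:\mathbb R^m\to\mathbb R$ be convex and let $J$ be a skew-symmetric $m\times m$ matrix. For every continuous $q\ge0$,*

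$$\int q\big(y+J\nabla\Psi(y)\big)\,dy\le\int q(y)\,dy.$$

*In particular, if $Z\sim\mathcal N(0,I_m)$, then*

$$\mathbb E\exp\Big\{Z^\top J\nabla\Psi(Z)-\tfrac12\|J\nabla\Psi(Z)\|^2\Big\}\le1. \tag{3.1}$$

The gradient exists almost everywhere and may be discontinuous. Inequality (3.1) is related to change-of-variable formulas for nonlinear shifts of Gaussian measures [Ramer, 1974; Üstünel and Zakai, 2000]. For smooth $\Psi$, its second-moment analogue also follows from the second-order Stein formula [Bellec and Zhang, 2021]. What matters here is that (3.1) contains no derivative of $\nabla\Psi$.

## 4 Inference under sparsity

### 4.1 Directional Best Subset Selection

Except in Theorem 3, the estimator in this section is (1.1), computed from $\check Y$. We assume $\|\beta\|_0\le k\le p/2$ and $p\to\infty$, and we set

$$d=k\log(ep/k).$$

Since $\min_\nu\|\check Y-\nu X\phi\|^2=\|\check Y\|^2-(\phi^\top X^\top\check Y)^2/\|X\phi\|^2$, one obtains $\hat\beta$ by solving (1.2) and then fitting the magnitude [Sauvenier and Van Bellegem, 2023, Corollary 1].

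### 4.2 An algorithm with an observable correction

**Algorithm 1** (Probed directional best subset selection)

*Input:* $X$, $Y$, $\Sigma$, the size $k$ and the probe level $\tau$.

1. Draw $\omega\sim\mathcal N(0,I_n)$ and set $\check Y=Y+\tau\omega$.
2. Solve (1.2) with $\check Y$ in place of $Y$.
3. Set $\hat\beta=\hat\phi\,(\hat\phi^\top X^\top\check Y)/\|X\hat\phi\|^2$ and $r=\check Y-X\hat\beta$.
4. Set $N=\omega^\top r/\tau$.

*Output:* $\bar\beta=\hat\beta+\Sigma^{-1}X^\top r/N$ and $\hat\sigma=\|r\|/\sqrt n$.

The choice $\tau=(d/n)^{1/4}$ satisfies the conditions below. Perturbing the response to measure degrees of freedom goes back to Breiman [1992] and Ye [1998].

### 4.3 Consistency and the entrywise rate of convergence

The first proposition is standard. We prove it in order to cover setting (I).

**Proposition 2.** *Consider (G), or else (L) or (I) with $\tau\to0$. If $d\le n/64$, then with probability tending to one,*

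$$\tfrac12\|v\|_\Sigma\le\|Xv\|/\sqrt n\le\tfrac32\|v\|_\Sigma\quad\text{whenever }\|v\|_0\le2k, \tag{4.1}$$

*and, for an absolute constant $C$,*

$$\tfrac n8\|h\|_\Sigma^2\le\tfrac12\|Xh\|^2\le U^\top Xh\le C\sigma^2d. \tag{4.2}$$

Theorem 1 turns this into an entrywise bound for the uncorrected estimator.

**Proposition 3.** *Consider (G), with the eigenvalues of $\Sigma$ in $[1/\kappa,\kappa]$ for a fixed $\kappa$. There are an absolute $c_0>0$ and a constant $C_\kappa$ such that, if $d\le c_0n$, then with probability tending to one,*

$$\|X^\top r\|_\infty/n+\|\Sigma h\|_\infty\le C_\kappa\sigma\sqrt{\log p/n}.$$

If the rows of $\Sigma^{-1}$ have bounded $\ell_1$ norm, the same rate holds for $\|\hat\beta-\beta\|_\infty$. Each coefficient above a constant multiple of that rate is then selected, however small the others are. This complements the sure screening results of Guo, Zhu and Fan [2020], which use an identifiability margin. Entrywise guarantees for other algorithms are studied by Chen et al. [2026].

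### 4.4 Central Limit Theorem

We begin with an arbitrary penalty.

**Theorem 3.** *Assume (2.1) and (2.2), and let $w$ be admissible. Suppose that $\tau$ is bounded, $\tau\sqrt n\to\infty$, $\|U\|^2/n\to\sigma^2$ in probability, and*

$$\|Xh\|/\sqrt n+|w^\top h|=o_p(\tau). \tag{4.3}$$

*Then $N/n\to1$ and $\|r\|^2/n\to\sigma^2$ in probability, and*

$$\sqrt n\,w^\top(\bar\beta-\beta)=z^\top U/\sqrt n+o_p(1)\ \Rightarrow\ \mathcal N(0,\sigma^2). \tag{4.4}$$

In (G), condition (4.3) is consistency at any rate. Without the normalization of $w$, the asymptotic variance is $\sigma^2w^\top\Sigma^{-1}w$, as for least squares in fixed dimension.

We now return to best subset selection, first without a probe. For a scalar $M$, put

$$\hat\theta_M=w^\top\hat\beta+w^\top\Sigma^{-1}X^\top r/M.$$

**Theorem 4.** *Consider (G) and the estimator of Section 4.1. Let $w^\top\Sigma^{-1}w=1$. Then $\sqrt n(\hat\theta-w^\top\beta)\Rightarrow\mathcal N(0,\sigma^2)$ in each of the following cases.*

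*(a) $\hat\theta=\hat\theta_N$ and $d=o(n)$.*

*(b) $\hat\theta=\hat\theta_n$ and $d=o(n^{2/3})$.*

*(c) $\hat\theta=w^\top\hat\beta+\hat u^\top X^\top r/n$, the eigenvalues of $\Sigma$ lie in a fixed interval $[1/\kappa,\kappa]$, and*

$$\|\Sigma^{-1}w\|_1\,d\sqrt{\log p}=o(n),\qquad\|\hat u-\Sigma^{-1}w\|_1=o_p\big((\log p)^{-1/2}\big).$$

Part (a) uses the unobserved $N$, and part (b) needs only $\Sigma$. In part (c), $\Sigma$ may be unknown and $\hat u$ may come from the same sample. For a coordinate, the nodewise lasso provides such a $\hat u$ when the relevant column of $\Sigma^{-1}$ has $o(\sqrt n/\log p)$ nonzero entries [van de Geer et al., 2014]. Some information on $\Sigma$ is unavoidable beyond the classical range [Cai and Guo, 2017].

The probe gives an observable correction over the whole range $d=o(n)$.

**Theorem 5.** *Under the assumptions of Section 4.1, run Algorithm 1 with $\tau\to0$ and $d=o(n\tau^2)$.*

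*(a) For every $w\ne0$ in setting (L), and every $w\neq0$ with $w^\top\beta=0$ in setting (I),*

$$\frac{\sqrt n\,w^\top(\bar\beta-\beta)}{\hat\sigma\,\|w\|_{\Sigma^{-1}}}\Rightarrow\mathcal N(0,1).$$

*(b) In either setting, let $\ell\ne0$ satisfy $|\ell^\top\beta|\ge c\|\ell\|_{\Sigma^{-1}}$ for a fixed $c>0$. Represent the direction and its estimate by $\phi=\beta/\ell^\top\beta$ and $\bar\phi=\bar\beta/\ell^\top\bar\beta$. For every $m\in\mathbb R^p$ such that $m_\perp=m-(m^\top\phi)\ell\ne0$,*

$$\frac{\sqrt n\,\ell^\top\beta}{\sigma\|m_\perp\|_{\Sigma^{-1}}}\ m^\top(\bar\phi-\phi)\Rightarrow\mathcal N(0,1).$$

The vectors $w,\ell,m$ are deterministic and may be dense. The choice $\ell=(1,\dots,1)^\top$ gives the Cobb–Douglas normalization suggested by Sauvenier and Van Bellegem [2023]. A confidence set for $\vartheta=m^\top\phi$ is obtained by inverting (a) with $w=m-\vartheta\ell$.

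In setting (I), the admissible functionals include all those that vanish on $\beta$, and these determine its direction. This is why inference on the direction does not depend on the link. Bellec [2022] obtains link-free inference for convex estimators when $p/n$ is bounded.

We do not treat the Euclidean normalization $\beta/\|\beta\|$. It involves a quadratic functional, which cannot in general be estimated at the parametric rate in this range [Verzelen and Gassiat, 2018].

## 5 Two examples

For the lasso, Bellec and Zhang [2022] subtract the number of selected variables from $n$. The first example shows that this adjustment is insufficient for best subset selection. It also shows that the order $n^{2/3}$ in Theorem 4(b) is sharp.

**Proposition 4.** *Consider (G) and the estimator (1.1), with $\Sigma=I_p$, $p/k\to\infty$, $d=o(n)$ and $d/n^{2/3}\to\infty$. Let $\beta_j=(\sigma/2)\sqrt{\log(p/k)/n}$ for $j\le k$, let $\beta_j=0$ otherwise, and let $w=\beta/\|\beta\|$. For any possibly random $M=n+O_p(k)$,*

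$$\sqrt n(\hat\theta_M-w^\top\beta)\to-\infty\quad\text{in probability}.$$

The second example shows that, without consistency, the tail bound of Theorem 1 cannot be upgraded to a standard normal limit for all penalties.

**Proposition 5.** *Consider (G) with $p=2$, $\Sigma=I_2$, $\beta=0$, $\sigma=1$ and $w=(1,0)^\top$. Let $\hat\beta$ be least squares over $\{-1,1\}^2$. Then $T/S$ converges in law to a variable whose second moment is strictly less than one.*

## 6 Conclusion

Under a Gaussian design, and with a Gaussian component in the error, the residual score of a penalized least squares estimator identifies the direction of its estimation error. One covariate with a known error identifies the magnitude. Neither fact depends on the penalty. This gives best subset selection a CLT with an observable correction whenever $k\log(ep/k)=o(n)$, at the cost of a vanishing perturbation of the response.

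Three restrictions remain. The covariates are Gaussian. Their covariance must be known, except in Theorem 4(c). The estimator must be a global minimizer, as computed for instance by mixed integer optimization [Bertsimas, King and Mazumder, 2016]. We make no claim about local solutions, such as the iterates of the truncated Rayleigh flow.

## A Appendix

### A.1 Proof of Proposition 1

First let $\Psi(y)=\max_{i\le l}(\gamma_i^\top y-c_i)$, with distinct slopes $\gamma_i$. Let $C_i$ be the open set on which $i$ is the unique maximizer. These sets cover $\mathbb R^m$ up to a null set. If $y\in C_i$, $y'\in C_j$ and $i\ne j$, adding the two strict optimality inequalities gives

$$(\gamma_i-\gamma_j)^\top(y-y')>0.$$

If $y+J\gamma_i=y'+J\gamma_j$, then $y-y'=-J(\gamma_i-\gamma_j)$ is orthogonal to $\gamma_i-\gamma_j$, a contradiction. Hence the translated sets $C_i+J\gamma_i$ are disjoint, and

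$$\int q(y+J\nabla\Psi(y))\,dy=\sum_i\int_{C_i+J\gamma_i}q\le\int q.$$

For general $\Psi$, take supporting affine functions at a dense sequence of points, and let $\Psi_l$ be the maximum of the first $l$. Subgradients are locally bounded, so $\Psi_l\uparrow\Psi$ pointwise. At almost every $y$, all these functions are differentiable. At such a point, for $t>0$ and any $v$,

$$\limsup_l\ v^\top\nabla\Psi_l(y)\le\lim_l\frac{\Psi_l(y+tv)-\Psi_l(y)}t=\frac{\Psi(y+tv)-\Psi(y)}t.$$

Letting $t\downarrow0$ and using both $v$ and $-v$ gives $\nabla\Psi_l(y)\to\nabla\Psi(y)$. Fatou's lemma proves the first claim. For (3.1), take $q$ to be the standard Gaussian density and replace $J$ by $-J$. □

### A.2 Proof of Theorems 1 and 2

Divide $\check Y$, $\beta$ and $\hat\beta$ by $\tau$, and replace $g$ by $g(\tau\,\cdot)/\tau^2$. This leaves $N$ unchanged and divides $U,r,a,T,S$ by $\tau$. Rescaling $a_0,A,R$ in the same way, we may assume $\tau=1$.

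Condition on $(\tilde X,V)$. By admissibility, $(\omega,z)$ still has the standard Gaussian density $\varphi$ on $\mathbb R^{2n}$. Put

$$\omega'=\omega-a_0z,\qquad t(b)=w^\top(b-\beta)-a_0,\qquad v(b)=\tilde X(b-\beta)-V.$$

Then $\check Y-Xb=\omega'-t(b)z-v(b)$, and $t(b)$ and $v(b)$ do not depend on $(\omega',z)$. Let

$$\mathcal B=\{b:|t(b)|\le A,\ g(b)<\infty\}.$$

If $\mathcal B$ is empty, there is nothing to prove. Write $t=t(\hat\beta)=a-a_0$.

#### A.2.1 Lemma

**Lemma 1.** *Let $k_1>1$ and $(k_1-1)(k_2-A^2)\ge A^2$. The function*

$$\Psi(\omega',z)=\sup_{b\in\mathcal B}\Big\{\tfrac{k_1}2\|\omega'\|^2+\tfrac{k_2}2\|z\|^2-\tfrac12\|\omega'-t(b)z-v(b)\|^2-g(b)\Big\}$$

*is finite and convex. Almost surely on $\{|t|\le A\}$,*

$$\nabla\Psi(\omega',z)=(k_1\omega'-r,\ k_2z+tr).$$

*Proof.* Finiteness follows from $g\ge0$. For fixed $b$, twice the quadratic part of the expression in braces is

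$$(k_1-1)\|\omega'\|^2+2t(b)\,\omega'^\top z+(k_2-t(b)^2)\|z\|^2.$$

This form is nonnegative because $(k_1-1)(k_2-t(b)^2)\ge A^2\ge t(b)^2$. So $\Psi$ is a supremum of convex functions.

On $\{|t|\le A\}$, the global minimizer $\hat\beta$ belongs to $\mathcal B$ and attains the supremum. The smooth function indexed by $b=\hat\beta$ lies below $\Psi$ and touches it at the current point. Their gradients therefore agree wherever $\Psi$ is differentiable. □

#### A.2.2 Proof of Theorem 1

Put $\lambda=x/R$ and $\epsilon=2\lambda A$. If $A>1$ or $\epsilon>1$, the claimed bound exceeds one. So assume $A\le1$ and $\epsilon\le1$.

Use Lemma 1 with $k_1=2$ and $k_2=2A^2$. Proposition 1 applies to the map

$$\mathcal T(\omega',z)=(\omega'-\lambda\nabla_z\Psi,\ z+\lambda\nabla_{\omega'}\Psi).$$

On $\{|t|\le A\}$ it equals $K(\omega',z)-\lambda(tr,r)$, where

$$K=\begin{pmatrix}1&-2\lambda A^2\\2\lambda&1\end{pmatrix}\otimes I_n,\qquad\det K=(1+\epsilon^2)^n.$$

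Inverting the $2\times2$ matrix gives

$$K^{-1}\mathcal T(\omega',z)=\big(\omega'-(\mu t+\eta)r,\ z-\mu r\big),$$

with

$$\mu=\frac{\lambda(1-2\lambda t)}{1+\epsilon^2}\ge0,\qquad\eta=\frac{2\lambda^2(A^2+t^2)}{1+\epsilon^2}\in[0,\epsilon^2].$$

In the coordinates $(\omega,z)$, this point is $(\omega-(\mu a+\eta)r,\ z-\mu r)$.

The density of $(\omega',z)$ is $f(\omega',z)=\varphi(\omega'+a_0z,z)$. Apply Proposition 1 with $q=f\circ K^{-1}$, whose integral is $\det K$. Since $T=z^\top r+a\,\omega^\top r$ and $N=\omega^\top r$, we obtain

$$\mathbb E\Big[\mathbf 1_{\{|t|\le A\}}\exp\Big\{\mu T+\eta N-\tfrac12\big((\mu a+\eta)^2+\mu^2\big)\|r\|^2\Big\}\Big]\le e^{n\epsilon^2}. \tag{A.1}$$

The triangle inequality gives $((\mu a+\eta)^2+\mu^2)\|r\|^2\le(\mu+\eta)^2S^2$. Write $\mu=\lambda(1+\delta_1)$ and $\eta=\lambda\delta_2$. Then

$$|\delta_1|\le\epsilon+\epsilon^2\le2\epsilon,\qquad0\le\delta_2\le2A\epsilon\le\min(2\epsilon,\ A^2+\epsilon^2).$$

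On the event $\{T\ge xR,\ S\le R,\ |t|\le A,\ N\ge0\}$, the exponent in (A.1) is therefore at least

$$x^2\Big[1+\delta_1-\tfrac12(1+\delta_1+\delta_2)^2\Big]=x^2\Big[\tfrac12-\delta_2-\tfrac12(\delta_1+\delta_2)^2\Big]\ge x^2\Big[\tfrac12-A^2-9\epsilon^2\Big].$$

By Markov's inequality, this event has probability at most

$$\exp\{-x^2/2+x^2A^2+(n+9x^2)\epsilon^2\}.$$

Substitute $\epsilon^2=4x^2A^2/R^2$. The lower tail follows on replacing $(w,a_0)$ by $(-w,-a_0)$. □

#### A.2.3 Proof of Theorem 2

Use Lemma 1 with $a_0=0$, $k_1=1+A$ and $k_2=A+A^2$. Add the linear function $V^\top\omega$ to $\Psi$, which preserves convexity. Since $r=\omega+V-Xh$, the gradient on $\{|a|\le A\}$ becomes $G=(G_1,G_2)$, with

$$G_1=Xh+A\omega,\qquad G_2=(A+A^2)z+ar.$$

As $A\le1$, we have $\|G\|\le W$. Moreover,

$$\omega^\top G_2-z^\top G_1=a\,\omega^\top r-z^\top Xh+A^2\omega^\top z=T-z^\top U+A^2\omega^\top z.$$

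Apply (3.1) with $J(G_1,G_2)=\lambda(G_2,-G_1)$ and $\lambda=\pm x/R$. Markov's inequality gives the result. □

### A.3 Proof of Corollary 1

(i) Given $\delta>0$, choose $B$ such that $|a|\le B$ and $S\le B\sqrt n$ with probability at least $1-\delta$ for large $n$. Put $R=B\sqrt n$ and $A=\min(\tau/4,B/16)$. If $x^2\le n$, the factor multiplying $-x^2/2$ in Theorem 1 is at least $1/2$. Cover $[-B,B]$ by $\lceil B/A\rceil$ intervals of half-length $A$. Then

$$\limsup\mathbb P(|T|\ge xB\sqrt n)\le\delta+2\lceil B/A\rceil e^{-x^2/4}.$$

Hence $T=O_p(\sqrt n)$. Divide by $N$.

(ii) Here $S/\sqrt n$ tends to a constant $\varsigma$, which is positive because $N\le\|\omega\|\|r\|/\tau$. Fix $A>0$ and $\delta\in(0,1)$. Apply Theorem 1 with $a_0$ equal to the limit of $a$, with $R=(1+\delta)\varsigma\sqrt n$, and with $x(1-\delta)/(1+\delta)$ in place of $x$. Let $n\to\infty$, and then $A,\delta\to0$. □

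### A.4 Proof of Proposition 2

In (G) and (L), put $X'=X$. In (I), write $X=\zeta b_0^\top+X'$, with $\zeta=X\beta/\|\beta\|_\Sigma$ and $b_0=\Sigma\beta/\|\beta\|_\Sigma$. In all cases $X'$ is independent of $U$, and its rows are iid centered Gaussian vectors with covariance at most $\Sigma$.

There are at most $e^{2d}$ sets $I$ of size $2k$. Also $\sqrt{2k}+\sqrt{6d}\le4\sqrt d\le\sqrt n/2$. Fix such a set $I$.

The matrix $X_I\Sigma_{II}^{-1/2}$ is standard Gaussian. Its singular values lie within $\sqrt{2k}+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ [Davidson and Szarek, 2001, Theorem II.13].

Given $U$, the vector $\Sigma_{II}^{-1/2}X_I'^\top U$ is centered Gaussian with covariance at most $\|U\|^2I_{2k}$. Its norm exceeds $\|U\|(\sqrt{2k}+y)$ with probability at most $e^{-y^2/2}$.

Take $y=\sqrt{6d}$ and use a union bound. Since $d\ge\log p\to\infty$, with probability tending to one (4.1) holds and $U^\top X'v\le4\sqrt d\,\|U\|\|v\|_\Sigma$ for all $2k$-sparse $v$.

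We have $\|U\|^2/n\to\sigma^2$ in probability. In (I), $U^\top\zeta$ is a sum of iid centered terms of bounded variance, so it is $O_p(\sqrt n)$. Also $|b_0^\top v|\le\|v\|_\Sigma$. Consequently, with probability tending to one,

$$U^\top Xh\le9\sigma\sqrt{nd}\,\|h\|_\Sigma.$$

Since $\beta$ is feasible in (1.1), $\|Xh\|^2\le2U^\top Xh$. Together with (4.1), this gives $\|h\|_\Sigma\le72\sigma\sqrt{d/n}$, and (4.2) follows. □

### A.5 Proof of Proposition 3

We work on the event of Proposition 2. Fix a set $I\supseteq\operatorname{supp}\beta$ of size $k$. Let $\beta^o$ be the least squares estimator on $I$, with residual $r^o$. Given $X$, each $X_j^\top r^o$ is centered Gaussian with variance at most $\sigma^2\|X_j\|^2$. Hence, with probability tending to one,

$$\rho:=\|X^\top r^o\|_\infty\le3\sigma\sqrt{\kappa n\log p}.$$

Let $H=\operatorname{supp}\hat\beta\setminus I$. If $H$ is empty, then $r=r^o$. Otherwise, optimality of $\hat\beta$ and $X_I^\top r^o=0$ give

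$$\frac n{4\kappa}\|\hat\beta_H\|^2\le\|X(\hat\beta-\beta^o)\|^2\le2r^{o\top}X(\hat\beta-\beta^o)\le2\rho\sqrt{|H|}\,\|\hat\beta_H\|.$$

So some $j\in H$ satisfies $0<|\hat\beta_j|\le8\kappa\rho/n$.

Fix any $i$. Set the $j$th coefficient of $\hat\beta$ to zero and add $c=\pm|\hat\beta_j|$ to the $i$th. The new vector is feasible. Since $X_j^\top r=0$, optimality gives

$$2cX_i^\top r\le\|\hat\beta_jX_j-cX_i\|^2\le9\kappa n\hat\beta_j^2.$$

Thus $\|X^\top r\|_\infty\le36\kappa^2\rho$ in both cases.

Next choose $c_0\le1/64$ so small that (4.2) implies $\|h\|_\Sigma\le\sigma/8$ and $U^\top Xh\le n\sigma^2/4$. With probability tending to one,

$$N=(\|U\|^2-U^\top Xh)/\sigma^2\ge n/2,\qquad\|r\|\le\|U\|\le\tfrac32\sigma\sqrt n.$$

For each $j$, take $w$ to be the $j$th column of $\Sigma$ divided by $\sqrt{\Sigma_{jj}}$. Then $|a|\le\|h\|_\Sigma$ and

$$T=\big(X_j^\top r+N(\Sigma h)_j\big)/\sqrt{\Sigma_{jj}}.$$

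Apply Theorem 1 with $a_0=0$, $A=\sigma/8$, $R=2\sigma\sqrt n$ and $x^2=16\log p\le n$. Its bound is at most $2p^{-4}$. A union bound over $j$ gives, with probability tending to one,

$$\|X^\top r+N\Sigma h\|_\infty\le8\sigma\sqrt{\kappa n\log p}.$$

The result follows from the bound on $\|X^\top r\|_\infty$ and from $N\ge n/2$. □

### A.6 Proof of Theorem 3

By (4.3), there is a deterministic $A=o(\tau)$ such that $\|Xh\|/\sqrt n+|a|\le A$ with probability tending to one. Since $r=U-Xh$, we have $\|r\|^2/n\to\sigma^2$. With probability tending to one,

$$W\le R:=A\sqrt n\,(7+2\sigma/\tau)=o(\sqrt n).$$

Apply Theorem 2 with $x\to\infty$ so slowly that $xR=o(\sqrt n)$. Since $A^2\omega^\top z/\tau=o_p(\sqrt n)$, this yields

$$T=z^\top U+o_p(\sqrt n). \tag{A.2}$$

The vector $z$ is independent of $U$, so $z^\top U/\|U\|$ is standard normal. Finally,

$$N=\|\omega\|^2+\omega^\top V/\tau-\omega^\top Xh/\tau.$$

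We have $\|V\|\le\|U\|+\tau\|\omega\|=O_p(\sqrt n)$, and $\omega$ is independent of $V$. So the second term is $O_p(\sqrt n/\tau)=o_p(n)$. The third is $o_p(n)$ by (4.3) and the Cauchy–Schwarz inequality. Thus $N/n\to1$, and (4.4) follows from (A.2). □

### A.7 Proof of Theorem 4

In (c), $\|\Sigma^{-1}w\|_1\ge\kappa^{-1/2}$, so $d=o(n)$ in all three cases. Since $|a|\le\|h\|_\Sigma$, Proposition 2 gives (4.3). Theorem 3 proves (a) and gives (A.2).

For any $M\ne0$,

$$M(\hat\theta_M-w^\top\beta)=T+(M-N)a,\qquad n-N=U^\top Xh/\sigma^2+O_p(\sqrt n). \tag{A.3}$$

Since $a=o_p(1)$ and $U^\top Xh=O_p(d)$, the CLT holds for $\hat\theta_n$ whenever $d|a|=o_p(\sqrt n)$.

In (b), $d|a|=O_p(d^{3/2}/\sqrt n)=o_p(\sqrt n)$.

In (c), the same conclusion follows from $|a|\le\|\Sigma^{-1}w\|_1\|\Sigma h\|_\infty$ and Proposition 3. That proposition also gives

$$\sqrt n\,|\hat\theta-\hat\theta_n|\le\|\hat u-\Sigma^{-1}w\|_1\|X^\top r\|_\infty/\sqrt n=o_p(1).\qquad\square$$

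### A.8 Proof of Theorem 5

(a) Normalize $w$. By Proposition 2, $\|Xh\|/\sqrt n+|a|=O_p(\sqrt{d/n})=o_p(\tau)$. Also $\tau\sqrt n\to\infty$ and $\|U\|^2/n\to\sigma^2$. Theorem 3 applies.

(b) Scale $\ell$ so that $\|\ell\|_{\Sigma^{-1}}=1$, which leaves the statistic unchanged. Put $z_\ell=X\Sigma^{-1}\ell$. Then

$$\ell^\top(\bar\beta-\beta)=\ell^\top h+(z_\ell^\top U-z_\ell^\top Xh)/N.$$

Here $z_\ell^\top U$ is a sum of iid centered terms of bounded variance. Also $|\ell^\top h|\le\|h\|_\Sigma=o_p(1)$, $|z_\ell^\top Xh|=o_p(n)$ and $N/n\to1$. Hence $\ell^\top\bar\beta/\ell^\top\beta\to1$ in probability. Finally, $m_\perp^\top\beta=0$ and

$$m^\top(\bar\phi-\phi)=m_\perp^\top(\bar\beta-\beta)/\ell^\top\bar\beta.$$

Apply (a) with $w=m_\perp$. □

### A.9 Proof of Proposition 4

For $n\ge2k$, distinct sets of $k$ columns almost surely span distinct subspaces. Their residual sums of squares are then almost surely distinct, so the best subset $\hat I$ of size $k$ is unique.

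Fix $j\le k$, and let $\mathbb P_0$ be the law obtained by setting $\beta_j$ to zero. Under $\mathbb P_0$, the columns $j,k+1,\dots,p$ are exchangeable. Hence $\mathbb P_0(j\in\hat I)\le k/(p-k+1)\le2k/p$ for large $n$. The likelihood ratio $\Lambda=d\mathbb P/d\mathbb P_0$ satisfies, for large $n$,

$$\mathbb E_0\Lambda^2=\mathbb E\exp(\beta_j^2\|X_j\|^2/\sigma^2)=(1-2\beta_j^2/\sigma^2)^{-n/2}\le(p/k)^{1/2}.$$

By the Cauchy–Schwarz inequality, $\mathbb P(j\in\hat I)\le\sqrt2(k/p)^{1/4}\to0$. Therefore $|\hat I\cap\{1,\dots,k\}|=o_p(k)$.

We have $\|\beta\|^2=(1+o(1))\sigma^2d/(4n)$, so Proposition 2 gives $\|\hat\beta\|=O_p(\|\beta\|)$. It follows that

$$|w^\top\hat\beta|\le\big(|\hat I\cap\{1,\dots,k\}|/k\big)^{1/2}\|\hat\beta\|=o_p(\|\beta\|).$$

Thus $a=-(1+o_p(1))(\sigma/2)\sqrt{d/n}$.

By (4.2), $U^\top Xh\ge na^2/8$. Since $k+\sqrt n=o(d)$, (A.3) gives $M-N\ge(1+o_p(1))\,d/32$. Consequently,

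$$(M-N)a/\sqrt n\le-(1+o_p(1))\,\sigma d^{3/2}/(64n)\to-\infty.$$

The result follows from (A.3), because $T=O_p(\sqrt n)$ and $M/n\to1$. □

### A.10 Proof of Proposition 5

Write $\hat\beta=(a,b)$. The vector

$$n^{-1/2}\Big(U^\top X_1,\ U^\top X_2,\ -X_1^\top X_2,\ \tfrac12\big(\|U\|^2-\|X_1\|^2\big)\Big)$$

converges in law to a standard Gaussian vector $(\xi_1,\dots,\xi_4)$. In the limit, $(a,b)$ is the almost surely unique maximizer of $a\xi_1+b\xi_2+ab\xi_3$ over $\{-1,1\}^2$.

Expanding $T=(X_1+aU)^\top(U-aX_1-bX_2)$ and using the continuous mapping theorem gives

$$T/\sqrt n\Rightarrow2a\xi_4+b\xi_3-ab\xi_2,\qquad S^2/n\to6.$$

The limit of $T/S$ therefore has second moment $1-\mathbb E(a\xi_2\xi_3)/3$.

Now $a=1$ exactly when $2\xi_1>|\xi_2-\xi_3|-|\xi_2+\xi_3|$. So $\mathbb E(a\mid\xi_2,\xi_3)$ has the sign of $\xi_2\xi_3$, and $\mathbb E(a\xi_2\xi_3)>0$. □

## References

P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990, 2022.

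P. C. Bellec and K. Tan. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856, 2024.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 2021.

P. C. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28, 2022.

P. C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 51, 2023.

D. Bertsimas, A. King and R. Mazumder. Best subset selection via a modern optimization lens. *Ann. Statist.*, 44, 2016.

L. Breiman. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.*, 87, 1992.

D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth, 1982.

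T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45, 2017.

E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 80, 2018.

M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51, 2023.

Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 21, 2018.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

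Y. Guo, Z. Zhu and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15, 2014.

A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 46, 2018.

F. R. Mikkelsen and N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 54, 2018.

R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 15, 1974.

M. Sauvenier and S. Van Bellegem. Direction identification and minimax estimation by generalized eigenvalue problem in high dimensional sparse regression. LIDAM Discussion Paper CORE 2023/05, 2023.

R. J. Tibshirani. Degrees of freedom and model search. *Statist. Sinica*, 25, 2015.

A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

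S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42, 2014.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 2018.

J. Ye. On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.*, 93, 1998.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76, 2014.
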